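# One Output Is Enough: When and How JEPAs Learn the Data Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A Joint Embedding Predictive Architecture (JEPA) compresses its input to a short embedding and never reconstructs it. Balestriero et al. proposed that such a model still learns the data density, and that the volume of its Jacobian reads the density out. That read-out can fail for compressing encoders, which leaves open whether the density is learned at all. We prove that it can be learned at every embedding dimension, including one, and that the deciding factor is how the views are corrupted.

When each coordinate receives its own noise level, a trained JEPA determines the entire data distribution, except for an exactly independent block of coordinates that it ignores. This holds for every distribution, and we characterize all coordinatewise corruptions with this property. The exact score is a closed-form function of the network's derivatives. A finite-difference version gives a sampler whose KL error is bounded by the excess prediction loss and a sensitivity term. With plain Gaussian noise, a non-collapsed JEPA determines a generic density. With hard masks on continuous patches, it cannot distinguish the data from a suitable subset of arbitrarily small probability.

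| Corruption of the view | Data law | What a non-collapsed JEPA determines |
|---|---|---|
| Per-coordinate noise levels, noisy tokens, or masked bits | any law that is not a product | the whole law (Theorems 1–3) |
| Gaussian noise of one fixed level | generic density on $[0,1]^D$, $D\ge2$ | the whole law (Theorem 4) |
| Hard masks on continuous patches | any density | never the whole law (Theorem 5) |

## 1 Introduction

JEPAs [2] learn by predicting the embedding of one view of a sample from another view. Collapse is prevented by a teacher network [3], by matching moments [4], or by making the embeddings Gaussian [5]. They are usually contrasted with generative models, since they seem free to discard most of the input.

Balestriero, Ballas, Rabbat and LeCun [1] challenged this contrast. They argued from the change-of-variables formula that a JEPA must learn the data density, and proposed the log-volume of the encoder's Jacobian, JEPA-SCORE, as its estimator. However, when the embedding dimension $K$ is below the data dimension $D$, that formula constrains only an integral over each level set of the encoder. Çelik and Göloğlu [6] show that JEPA-SCORE can rank inputs backwards. The identifiability theorems of [7, 8] concern particular latent laws and embeddings as wide as the latent space. The main question therefore remains:

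<p align="center"><i>Does a JEPA with K ≪ D contain the density of its data?</i></p>

We answer it for the three families of corruptions in the table. The positive answers need only $K=1$. They come from the prediction task, and the anti-collapse term serves only to keep the target non-constant. This raises a second question:

<p align="center"><i>Can the density be extracted efficiently, from an imperfectly trained network?</i></p>

Let $h$ be the predictor composed with the encoder, and let coordinate $i$ of its input $y$ carry noise of variance $t_i$. We show that the density $p_t$ of the noisy data satisfies

$$
\partial_{y_i}\log p_t(y)=\frac{\big\langle \partial_{y_i}h,\ \partial_{t_i}h-\tfrac12\partial_{y_i}^2h\big\rangle}{\|\partial_{y_i}h\|^2}.\tag{1}
$$

A stable version costs three forward passes per coordinate.

It is classical that a denoiser, which predicts all $D$ input coordinates, determines the score [9, 10]. Priors have been characterized by the posterior mean of the parameter itself [11, 12], and scalar diffusions by an eigenfunction [13]. Identifiability of masked prediction has been studied when the hidden tokens are the targets [14, 15]. In our setting the target is a single unknown nonlinear feature of a high-dimensional input. To our knowledge, no earlier result recovers the whole law from such a target.

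The problem resembles uniqueness of a martingale measure in finance [16], which requires as many assets as Brownian motions. One output suffices in (1) because each coordinate has its own clock. Per-token noise levels are used for generation in [17].

Section 2 states the results, and Appendix A proves them.

## 2 The Data Density Inside a JEPA

### 2.1 Preliminaries: A Trained JEPA Is a Posterior Mean

Let $X\sim p$ be a sample and $V$ a corrupted view of it. If crops or colour changes precede the corruption, $X$ denotes the augmented sample, as in [1]. All spaces are standard Borel.

The target $Z\in\mathbb R^K$ is an integrable embedding, independent of $V$ given $X$. Put $g(X)=\mathbb E[Z\mid X]$ and $h=\mathrm{Pred}\circ\mathrm{Enc}$. We say that $h$ is **trained for $p$**, with target $g$, if

$$
h(V)=\mathbb E[g(X)\mid V]\quad\text{almost surely}.\tag{2}
$$

It is **non-collapsed** if $h(V)$ is not almost surely constant. The main JEPA families satisfy (2).

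**Lemma 1.** *Equation (2) holds in each of the following cases.*

*(a) Teacher–student. The target $Z$ is square integrable and receives no gradient, and $h$ minimizes $\mathbb E\|h(V)-Z\|^2$ over measurable maps.*

*(b) Gaussian embeddings. The encoder $f$ minimizes $\mathbb E\|f(V)-f(V')\|^2$ subject to $f(V)\sim\mathcal N(0,I_K)$.*

*(c) Penalized embeddings. The square-integrable encoder $f$ is stationary, under bounded perturbations, for $\mathbb E\|f(V)-f(V')\|^2+R(\text{law of }f(V))$. The derivative of $R$ along a perturbation $u$ has the form $\mathbb E\langle G(f(V)),u(V)\rangle$, where $G$ is determined by that law and $G(f(V))$ is integrable.*

*In (b) and (c), $V$ and $V'$ are i.i.d. given $X$, the target is $Z=f(V')$, and $\mathrm{Pred}(z)=\mathbb E[f(V')\mid f(V)=z]$.* (Proof in A.1.)

Case (c) includes the population SIGReg penalty [5], and VICReg [4] where it is differentiable. In (b) and (c), the predictor is a least-squares head from $\mathbb R^K$ to $\mathbb R^K$ fitted on frozen embeddings.

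### 2.2 Predicting One Feature Determines the Whole Distribution

Split the input into sites, $X=(X_1,\dots,X_n)$, and corrupt the sites independently. The corruption of a site has a likelihood $\ell_v(x)$, the density of the observation $v$ given the value $x$. For a measure $\alpha$, write $\alpha(u)=\int u\,d\alpha$.

**Definition.** The corruption of a site is **revealing** if the following holds for all finite measures $\beta,\beta'$ and finite signed measures $\alpha\ll\beta$, $\alpha'\ll\beta'$. If

$$
\alpha(u)\,\beta'(u)=\alpha'(u)\,\beta(u)\tag{3}
$$

for $u=\ell_v$ and almost every $v$, then (3) holds for every bounded measurable $u$.

This condition concerns one site. It involves neither the data nor the network.

**Lemma 2.** *The following corruptions are revealing, where $\xi$ is standard Gaussian.*

*(a) Soft masks: $X_i\in\mathbb R$ and $V_i=(X_i+\sqrt{t_i}\,\xi,\ t_i)$, where the level $t_i$ is drawn from any density on $(0,\infty)$.*

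*(b) Noisy tokens: $V_i=X_i+\sigma\xi$ with $\sigma>0$ fixed, where $X_i$ lies in a finite codebook whose unordered pairs, with repetition, have distinct sums. One-hot codebooks and almost all others qualify.*

*(c) Masked bits: $X_i\in\{0,1\}$ is hidden with a probability in $(0,1)$.* (Proof in A.2.)

**Theorem 1.** *Suppose every site has a revealing corruption. Let $p$ be any law, let $K\ge1$, and let $h$ be trained for $p$ with target $g$. There is a partition of the sites into sets $I$ and $J$, possibly empty, with the following properties.*

*(i) The blocks $X_I$ and $X_J$ are independent, and $g(X)=g_I(X_I)$ almost surely for some function $g_I$.*

*(ii) If $h$ is also trained for a law $q$, with any target, then $q=p_I\otimes q_J$ and that target equals $g_I$ almost surely under $q$.*

*(iii) The prediction $h(V)$ almost surely equals a function of $V_I$, and this function is trained for every law $p_I\otimes q_J$.*

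*In particular, if $p$ is not a product over two nonempty sets of sites, then every non-collapsed JEPA trained for $p$ determines $p$.*

*Conversely, if a corruption is not revealing, the statement fails for some law and target with $n=K=1$.* (Proof in A.3.)

The theorem needs no smoothness, support or genericity assumption, and the target need not be known. At exact optimality, a JEPA can discard part of its input only if that part is independent of everything it keeps.

### 2.3 Reading the Density Out

Consider soft masks on $\mathbb R^D$. Write the view as $(y,t)$, and let $p_t$ be the density of $y$ given $t$.

**Theorem 2.** *For any law $p$, a trained $h$ has a real-analytic version on $\mathbb R^D\times(0,\infty)^D$. For every $i\in I$, we have $\partial_{y_i}h\ne0$ almost everywhere, and (1) holds wherever $\partial_{y_i}h\neq0$.* (Proof in A.4.)

So if $p$ is not a product, any non-collapsed JEPA contains its exact diffusion score.

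**Imperfect training.** Now let $p$ be supported on $[-1,1]^D$. Describe a view by $\omega=(\theta,\tau)$, where $\tau_i=1/t_i$ and $\theta_i=\tau_iy_i$. Define

$$
m_i(\omega)=\mathbb E[X_i\mid\omega],\qquad c_i(\omega)=\operatorname{Cov}(g(X),X_i\mid\omega),\qquad B^2=\mathbb E\|g-\mathbb Eg\|^2 .
$$

The score is $\tau_im_i-\theta_i$ by Tweedie's formula [9]. The vector $c_i=\partial_{\theta_i}h$ is the sensitivity of the ideal prediction to coordinate $i$.

Let $\hat h$ be any network. Let $\varepsilon_\tau^2=\mathbb E\|\hat h-h\|^2$ at level $\tau$, which is its excess prediction loss at that level. For a step $\delta>0$, set $\omega_\pm=(\theta\pm\sqrt\delta\,e_i,\ \tau+\delta e_i)$ and

$$
\hat a=\frac{\hat h(\omega_+)+\hat h(\omega_-)-2\hat h(\omega)}{2\delta},\quad
\hat b=\frac{\hat h(\omega_+)-\hat h(\omega_-)}{2\sqrt\delta},\quad
\hat m_i=\operatorname*{argmin}_{|z|\le1}\|\hat a+z\hat b\|.\tag{4}
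$$

If $\hat b=0$, take $\hat m_i=0$.

**The sampler.** We insert (4) into a coordinatewise version of stochastic localization [18]. Fix $\delta\le1\le T$ with $T/\delta$ an integer at least $2$.

1. Start from $\tau=\delta\mathbf 1$ and $\theta\sim\mathcal N(0,\delta I)$.
2. Cycle through the coordinates. At coordinate $i$, add an independent $\mathcal N(\delta\hat m_i,\delta)$ variable to $\theta_i$, then add $\delta$ to $\tau_i$.
3. When $\tau=T\mathbf 1$, output $\theta/T$.

Let $\hat p$ be the law of the output, and let $\varepsilon^2$ be the average of $\varepsilon_\tau^2$ over the levels visited. Let $\eta(\kappa)$ be the probability that $\|c_i(\omega)\|<\kappa$, for a view of $X\sim p$ at a uniformly random step of this schedule.

**Theorem 3.** *There is a universal constant $C$ such that the following hold for every $p$ on $[-1,1]^D$, every target with $B<\infty$, and every $\hat h$.*

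*(i) At any level $\tau$ with $\delta\le\min(1,\tau_i)$,*

$$
\mathbb E\big[\|c_i\|^2(\hat m_i-m_i)^2\big]\le C\Big(\delta^2B^2+\frac{\varepsilon_\tau^2+\varepsilon_{\tau+\delta e_i}^2}{\delta^2}\Big).
$$

*(ii) For every $\kappa>0$,*

$$
\mathrm{KL}\big(p*\mathcal N(0,I/T)\,\big\|\,\hat p\big)\le CDT\Big(\delta+\eta(\kappa)+\frac{\delta^2B^2+\varepsilon^2/\delta^2}{\kappa^2}\Big).
$$

*(iii) Suppose each $X_i$ has conditional density at most $\Lambda$ given the other coordinates. Add $\gamma\langle W,x\rangle$ to one coordinate of an arbitrary target, where $\gamma>0$ and $W\sim\mathcal N(0,I/D)$ is drawn once. For the perturbed target,*

$$
\mathbb E_W\,\eta(\kappa)\le C\big(\Lambda^2T\sqrt D\,\kappa/\gamma\big)^{1/3}.
$$

(Proof in A.5.)

Some sensitivity term is unavoidable, by Theorem 1(iii). Part (iii) shows that a small random perturbation of any teacher controls it. For such teachers, inverse-polynomial excess loss on a single output yields an accurate sampler that uses polynomially many forward passes.

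### 2.4 Plain Noise and Patch Masks

We turn to two standard corruptions that Lemma 2 does not cover. The first is $V=X+\sigma\xi$ with one fixed noise level.

**Theorem 4.** *Let $D\ge2$ and $\sigma>0$. Among probability densities on $[0,1]^D$ with the $L^1$ distance, there is a meagre set $\mathcal E$ with the following property. If $p\notin\mathcal E$, then a non-collapsed JEPA trained for $p$ is trained for no other law on $[0,1]^D$. The set $\mathcal E$ does not depend on $K$, the target or the regularizer.* (Proof in A.6.)

The proof uses irreducibility of generic polynomials in several variables, an idea familiar from phase retrieval and blind deconvolution [19, 20].

The second corruption hides whole patches, as in I-JEPA [3]. Here the conclusion is reversed.

**Theorem 5.** *Let $X$ consist of $n$ real-valued patches with joint density $p$. Let $V$ show a random proper subset of the patches, chosen independently of $X$. For every $K$, every integrable target $g$ and every $M>1$, there is a set $A$ with $p(A)=1/M$ such that $p$ and $q=p(\cdot\mid A)$ give the same law of $V$ and the same $\mathbb E[g(X)\mid V]$.* (Proof in A.7.)

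A solution for $p$ in the sense of Lemma 1(a) or (c) is therefore also a solution for $q$, with the same weights. For $M=100$, the law $q$ assigns zero density to 99% of the data. No statistic of the network, including JEPA-SCORE, can be the correct density for both. The density claim of [1] thus cannot hold for patch-masked models without further assumptions on the data.

**Conclusion.** A JEPA of any width can contain the full data distribution, and the choice of views decides whether it does. Replacing hard patch masks by per-coordinate noise levels turns a model that cannot identify the density into one that gives the score in closed form.

These are population results, and we report no experiments. Theorem 4 is qualitative. Losses on normalized embeddings, such as SimCLR's, are not covered by Lemma 1.

## A Proofs

### A.1 Proof of Lemma 1

Case (a) is the least-squares characterization of conditional expectation. For (b) and (c), put $h^*(V)=\mathbb E[g(X)\mid V]$. It suffices to show that $h^*$ is a function of $f$, because the tower property then gives $\mathbb E[Z\mid f(V)]=h^*(V)$.

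In case (c), stationarity says $\mathbb E\langle4(f-h^*)+G(f),u\rangle=0$ for all bounded $u$. Hence $h^*=f+G(f)/4$.

In case (b), the loss equals $2K-2\mathbb E\|g\|^2$. Let $\tilde f$ be another admissible encoder, with $\tilde g=\mathbb E[\tilde f(V)\mid X]$. Optimality gives $\mathbb E\|\tilde g\|^2\le\mathbb E\|g\|^2$, so

$$
\mathbb E\langle\tilde f,h^*\rangle=\mathbb E\langle\tilde g,g\rangle\le\mathbb E\|g\|^2=\mathbb E\langle f,h^*\rangle.\tag{5}
$$

We now use the standard argument from optimal transport [21]. Suppose the support of $(f(V),h^*(V))$ contains a cycle of points $(z_j,y_j)$ with $\sum\langle z_{j+1},y_j\rangle>\sum\langle z_j,y_j\rangle$. The law of $V$ is non-atomic, since $f(V)$ is Gaussian. So there are disjoint sets $A_j$ of views, of equal positive probability, on which $(f,h^*)$ is close to $(z_j,y_j)$. Composing $f$ with measure-preserving bijections $A_j\to A_{j+1}$ preserves its law and contradicts (5).

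The support is therefore cyclically monotone. By Rockafellar's theorem, it lies in the subdifferential of a convex function $\Phi$. Since $f(V)$ has a density, $h^*=\nabla\Phi(f)$ almost surely. ∎

### A.2 Proof of Lemma 2

Put $\mathsf M=\alpha\otimes\beta'-\alpha'\otimes\beta$, so that (3) reads $\mathsf M(u\otimes u)=0$. It suffices to show that $\mathsf M$ annihilates bounded symmetric functions.

(a) After removing a positive factor, the hypothesis becomes

$$
\iint e^{\theta(x+x')-\tau(x^2+x'^2)/2}\,\mathsf M(dx,dx')=0
$$

on a set of $(\theta,\tau)$ of positive measure. The left side is real-analytic on $\mathbb R\times(0,\infty)$, so it vanishes there. By uniqueness of Laplace transforms, the image of $\mathsf M$ under $(x+x',\,x^2+x'^2)$ is zero. These two numbers determine the unordered pair $\{x,x'\}$, which proves the claim.

(b) The hypothesis says that

$$
\sum_{x,x'}\mathsf M(x,x')\,e^{-(\|x\|^2+\|x'\|^2)/2\sigma^2}\,e^{\langle v,\,x+x'\rangle/\sigma^2}=0
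$$

for almost every $v$. Exponentials with distinct frequencies are linearly independent, so $\mathsf M(x,x')+\mathsf M(x',x)=0$.

(c) The quadratic form $u\mapsto\mathsf M(u\otimes u)$ on $\mathbb R^2$ vanishes at $(1,0)$, $(0,1)$ and $(1,1)$. Hence it is zero. ∎

### A.3 Proof of Theorem 1

Let $h$ be trained for $(p,g)$ and for $(q,g')$, where we allow $(q,g')=(p,g)$. Put $\alpha=gp$ and $\alpha'=g'q$. For $\ell_v=\bigotimes_i\ell_{v_i}$, Bayes' rule gives $\alpha(\ell_v)=h(v)p(\ell_v)$ and $\alpha'(\ell_v)=h(v)q(\ell_v)$ almost everywhere. Therefore

$$
\alpha(u)\,q(u)=\alpha'(u)\,p(u)\tag{6}
$$

for $u=\ell_v$ and almost every $v$.

**Step 1: extension to all product functions.** Suppose that, for every choice of bounded nonnegative $u_1,\dots,u_{k-1}$, equation (6) holds for

$$
u_1\otimes\dots\otimes u_{k-1}\otimes\ell_{v_k}\otimes\dots\otimes\ell_{v_n}
$$

and almost every $(v_k,\dots,v_n)$. Fix $u_1,\dots,u_{k-1}$. For almost every $(v_{k+1},\dots,v_n)$, integrating out the sites other than $k$ leaves four finite measures on site $k$. Each of the $K$ components satisfies (3) at almost every $\ell_{v_k}$. Since the corruption is revealing, $\ell_{v_k}$ may be replaced by any bounded $u_k$.

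By induction, (6) holds on the set $\mathcal U$ of products $u=\bigotimes u_i$ whose factors are positive, bounded and bounded away from zero. Define

$$
H(u)=\alpha(u)/p(u),\qquad u\in\mathcal U.
$$

Let $I$ be the set of sites $i$ such that $H$ depends on $u_i$, and let $J$ be its complement. These sets depend only on $(p,g)$.

**Step 2: for any pair $(\alpha',q)$ satisfying (6) on $\mathcal U$, the ratio $q(u)/p(u)$ does not depend on $u_I$.** Fix $i\in I$. For a product $w$ of admissible factors on the other sites, define the linear form $p_w(\phi)=p(\phi\otimes w)$ on bounded functions of site $i$. Define $q_w,\alpha_w,\alpha'_w$ in the same way. Applying (6) to $\phi+c$ for all large constants $c$ gives a polynomial identity in $c$. At $c=0$ it reads

$$
\alpha_w(\phi)\,q_w(\phi)=\alpha'_w(\phi)\,p_w(\phi)\quad\text{for all bounded }\phi.
$$

Since $i\in I$, there are a component of $\alpha$, which we again call $\alpha$, and functions $\phi,\psi$ for which

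$$
\Delta(w)=\alpha_w(\phi)p_w(\psi)-\alpha_w(\psi)p_w(\phi)
$$

is nonzero at some $w^0$.

Whenever $\Delta(w)\ne0$, the form $\alpha_w$ is not a multiple of $p_w$. Then $\ker p_w\setminus\ker\alpha_w$ spans $\ker p_w$. The displayed identity shows that $q_w$ vanishes on this set, so $q_w$ is a multiple of $p_w$.

For arbitrary $w$, put $w^s=\bigotimes_j\big((1-s)w_j+sw^0_j\big)$. Then $\Delta(w^s)$ is a nonzero polynomial in $s$, so $q_{w^s}$ is a multiple of $p_{w^s}$ for all small $s>0$. Letting $s\to0$ gives $q_w/q_w(1)=p_w/p_w(1)$. Thus $q(u)/p(u)$ does not depend on $u_i$.

**Step 3: factorization.** Subscripts $I$ and $J$ denote marginals. Since $H$ does not depend on $u_J$, we have $H(u)=\alpha_I(u_I)/p_I(u_I)$. Hence the pair $(\alpha_I\otimes p_J,\ p_I\otimes p_J)$ satisfies (6) on $\mathcal U$.

By Step 2, the ratio $p_I(u_I)p_J(u_J)/p(u)$ does not depend on $u_I$. It equals $1$ at $u_I=1$. Functions in $\mathcal U$ determine measures, so $p=p_I\otimes p_J$. It follows that $\alpha(u)=H(u)p(u)=\alpha_I(u_I)p_J(u_J)$. This proves (i), with $g_I=d\alpha_I/dp_I$.

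Applying Step 2 to the original pair $(\alpha',q)$ gives

$$
q(u)=p(u)\,\frac{q_J(u_J)}{p_J(u_J)}=p_I(u_I)\,q_J(u_J),\qquad \alpha'(u)=H(u)q(u)=\alpha_I(u_I)\,q_J(u_J).
$$

This proves (ii). Under any law $p_I\otimes q_J$, we have $\mathbb E[g_I\mid V]=\mathbb E_{p_I}[g_I\mid V_I]$, which proves (iii).

If $I$ is empty, then $g$ and $h$ are constant. So if $h$ is non-collapsed and $p$ is not a product, $J$ must be empty.

**The converse.** Suppose (3) holds at almost every $\ell_v$ but fails for some bounded $u$. Then $\beta$ and $\beta'$ are nonzero. Rescale each pair so that they are probability laws, and take the targets $d\alpha/d\beta$ and $d\alpha'/d\beta'$.

Define $h(v)=\alpha(\ell_v)/\beta(\ell_v)$ where the denominator is positive, and $h(v)=\alpha'(\ell_v)/\beta'(\ell_v)$ elsewhere, with $0/0=0$. This function is trained for both laws. If (i) and (ii) held, either $(\alpha,\beta)=(\alpha',\beta')$ or both targets would equal the same constant. Each alternative gives (3) for all $u$, a contradiction. ∎

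### A.4 Proof of Theorem 2

Let $\varphi_t$ be the density of $\mathcal N(0,\operatorname{diag}t)$. The functions

$$
p_t(y)=\int\varphi_t(y-x)\,p(dx),\qquad p_t(y)\,h(y,t)=\int\varphi_t(y-x)\,g(x)\,p(dx)
$$

are real-analytic, and $p_t>0$. Both satisfy $\partial_{t_i}=\frac12\partial_{y_i}^2$. Expanding the equation for the product and using the equation for $p_t$ gives

$$
\partial_{t_i}h-\tfrac12\partial_{y_i}^2h=(\partial_{y_i}\log p_t)\,\partial_{y_i}h.\tag{7}
$$

Taking the inner product with $\partial_{y_i}h$ yields (1).

By analyticity, $\partial_{y_i}h$ is either nonzero almost everywhere or identically zero. In the second case, (7) gives $\partial_{t_i}h\equiv0$, so $h(V)=\mathbb E[g\mid V_{-i}]$. Then for every $c\in\mathbb R$, the function $h$ is trained for the law $p_{-i}\otimes\delta_c$, with target $\mathbb E[g\mid X_{-i}]$. If $i\in I$, Theorem 1(ii) would force the law of $X_i$ to equal $\delta_c$ for every $c$, which is impossible. ∎

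### A.5 Proof of Theorem 3

All implicit constants are universal. The posterior at $\omega$ is proportional to $\exp\big(\sum_j(\theta_jx_j-\tau_jx_j^2/2)\big)\,p(dx)$.

**Part (i).** Fix $\omega$. Write $s=\sqrt\delta$, $m=m_i$, $c=c_i$ and $S^2=\mathbb E[\|g-h(\omega)\|^2\mid\omega]$. Then $\|c\|\le S$ and $\mathbb ES^2\le B^2$.

The posterior at $\omega_\pm$ is the posterior at $\omega$ reweighted by $\psi_\pm=\exp(\pm sX_i-s^2X_i^2/2)$. Since $|sX_i|\le1$, Taylor's theorem gives

$$
\psi_\pm=1\pm sX_i+O(s^3),\qquad\psi_++\psi_-=2+O(s^4).
$$

Thus $w_\pm=\mathbb E[\psi_\pm\mid\omega]=1\pm sm+O(s^3)$, and $w_\pm\ge e^{-3/2}$. Put $\Delta_\pm=h(\omega_\pm)-h(\omega)$. Then

$$
w_\pm\Delta_\pm=\operatorname{Cov}(g,\psi_\pm\mid\omega)=\pm sc+O(s^3S),\qquad w_+\Delta_++w_-\Delta_-=O(s^4S).
$$

Let $a,b$ be the quantities in (4) computed from $h$. The first relation gives $\Delta_\pm=O(sS)$ and $b=c+O(s^2S)$. The left side of the second relation is $2s^2(a+mb)+O(s^4S)$, so $a+mb=O(s^2S)$.

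Let $r$ be the sum of $\|\hat h-h\|$ at $\omega$, $\omega_+$ and $\omega_-$. For $\rho=C(\delta S+r/\delta)$, we obtain

$$
\|\hat a+m\hat b\|\le\rho,\qquad\|\hat b-c\|\le\rho.
$$

Since $|m|\le1$, the definition of $\hat m_i$ gives $\|\hat a+\hat m_i\hat b\|\le\rho$. Hence $|\hat m_i-m|\,\|\hat b\|\le2\rho$. Using $|\hat m_i-m|\le2$, we conclude that

$$
|\hat m_i-m|\,\|c\|\le4\rho.\tag{8}
$$

It remains to bound $\mathbb Er^2$. The density of $\theta$ at level $\tau$ is

$$
\pi_\tau(\theta)=\varphi_\tau(\theta)\int e^{\sum_j(\theta_jx_j-\tau_jx_j^2/2)}\,p(dx).
$$

Cauchy–Schwarz gives $(\theta_i\pm s)^2/(\tau_i+\delta)\le\theta_i^2/\tau_i+1$. Together with $\delta\le\tau_i$, this yields

$$
\frac{\pi_{\tau+\delta e_i}(\theta\pm se_i)}{\pi_\tau(\theta)}\ge\frac{w_\pm\,e^{-1/2}}{\sqrt2}\ge\frac{e^{-2}}{\sqrt2}.
$$

Therefore $\mathbb Er^2\le C(\varepsilon_\tau^2+\varepsilon_{\tau+\delta e_i}^2)$. Squaring (8) and taking expectations proves (i).

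**Part (ii).** We compare path laws, as in the usual analysis of score-based samplers [22]. The reference process is $\theta_i=\tau_iX_i+\mathsf B_i(\tau_i)$ along the same schedule, where $X\sim p$ and the $\mathsf B_i$ are independent Brownian motions. Its output has law $p*\mathcal N(0,I/T)$.

By convexity, the KL divergence between the initial laws is at most $D\delta/2$.

Given its past, the next increment of the reference process has law $\mathsf Q=\mathbb E[\mathcal N(\delta X_i,\delta)\mid\omega]$, whose mean is $\delta m_i$. Therefore

$$
\mathrm{KL}\big(\mathsf Q\,\|\,\mathcal N(\delta\hat m_i,\delta)\big)=\mathrm{KL}\big(\mathsf Q\,\|\,\mathcal N(\delta m_i,\delta)\big)+\tfrac\delta2(\hat m_i-m_i)^2 .
$$

Let $X_i'$ be an independent posterior copy of $X_i$. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ bounds the first term on the right by

$$
\log\mathbb E\big[e^{\delta(X_i-m_i)(X_i'-m_i)}\mid\omega\big]\le8\delta^2.
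$$

The last step is Hoeffding's lemma for a centred variable in $[-4,4]$.

There are at most $DT/\delta$ steps. By the chain rule and data processing, the divergence in (ii) is at most

$$
\tfrac12D\delta+8DT\delta+\tfrac12DT\cdot\operatorname{avg}\,\mathbb E(\hat m_i-m_i)^2,
$$

where the average is over steps. Finally,

$$
(\hat m_i-m_i)^2\le4\cdot\mathbf 1\{\|c_i\|<\kappa\}+\|c_i\|^2(\hat m_i-m_i)^2/\kappa^2 .
$$

Part (i) completes the bound, since each level occurs in at most two steps.

**Part (iii).** Write $v_i=\operatorname{Var}(X_i\mid\omega)$. Given $\omega$, the perturbed coordinate of $c_i$ is Gaussian in $W$, with standard deviation at least $\gamma v_i/\sqrt D$. So for every $v>0$,

$$
\mathbb P(\|c_i\|<\kappa)\le\frac{\kappa\sqrt D}{\gamma v}+\mathbb P(v_i<v).
$$

Chebyshev's inequality gives $\frac34\mathbb P(v_i<v)\le\mathbb P(|X_i-m_i|\le2\sqrt v)$.

Condition on $X_{-i}$ and $\theta_{-i}$. Then $m_i$ is a function of $y_i$, and $(X_i,y_i)$ has density at most $\Lambda\varphi_{1/\tau_i}(y-x)\mathbf 1_{|x|\le1}$. Hence

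$$
\mathbb P(|X_i-m_i|\le2\sqrt v)\le4\Lambda\sqrt v\int\sup_{|x|\le1}\varphi_{1/\tau_i}(y-x)\,dy\le4\Lambda\sqrt v\,(1+\sqrt T).
$$

Optimizing over $v$ proves (iii). ∎

### A.6 Proof of Theorem 4

Replace each law $p$ by $\mu\propto e^{-\|x\|^2/2\sigma^2}p$. This is a bijection on laws on the cube and a homeomorphism on densities. For a measure $\rho$ on the cube, let $\widehat\rho(\theta)=\int e^{\langle\theta,x\rangle}d\rho$, an entire function on $\mathbb C^D$.

A trained JEPA satisfies $h(\sigma^2\theta)=\widehat{g\mu}(\theta)/\widehat\mu(\theta)$ for almost every real $\theta$. Suppose it is non-collapsed and also trained for another law. Taking a non-constant output coordinate, we obtain a law $\nu\ne\mu$ and finite signed measures $\alpha\notin\mathbb R\mu$ and $\alpha'$ such that

$$
\widehat\alpha\,\widehat\nu=\widehat{\alpha'}\,\widehat\mu\quad\text{on }\mathbb C^D.\tag{9}
$$

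Let $\|\rho\|_*=\sup\{\rho(u):|u|\le1,\ \operatorname{Lip}(u)\le1\}$. Let $F_k$ be the set of densities $\mu$ that admit a solution of (9) in which $\alpha,\alpha'$ have total variation at most $k$ and

$$
\|\nu-\mu\|_*\ge1/k,\qquad\|\alpha-\alpha(1)\mu\|_*\ge1/k.\tag{10}
$$

Every exceptional density lies in some $F_k$. Each $F_k$ is closed, because bounded sets of measures on the cube are weak-* compact, and on such sets weak-* convergence implies convergence in $\|\cdot\|_*$. It remains to show that the complement of $F_k$ is dense.

**Step 1: approximating densities.** For $N\ge2$, put $a=N/(N^2-1)$ and $Q=[0,a)^D$. The cells $aj+Q$, for $j\in\{0,\dots,N-1\}^D$, are disjoint and cover the closed cube. Let $b$ be the uniform law on $[0,\frac1{N+1}]^D\subset Q$, and consider

$$
\mu=\sum_jP_j\,b(\cdot-aj),\qquad P_j>0,\quad\sum_jP_j=1 .
$$

These are densities on the cube. The support of $b$ fills a fraction $(1-1/N)^D$ of $Q$, so they approximate any density in $L^1$ as $N\to\infty$. Their transforms are

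$$
\widehat\mu(\theta)=P(e^{a\theta})\,\widehat b(\theta),\qquad P(z)=\sum_jP_jz^j .
$$

An arbitrarily small change of the weights ensures two properties.

- *$P$ is irreducible over $\mathbb C$.* Put $d^*=(N-1)\mathbf 1$. For each multidegree $d\ne0,d^*$, the products of two polynomials of multidegrees at most $d$ and $d^*-d$ form a closed algebraic cone. These finitely many cones contain every reducible $P$. None contains $z_1^{N-1}+(z_2\cdots z_D)^{N-1}+1$, which has multidegree $d^*$ and is irreducible by Eisenstein's criterion. So they are proper subvarieties, and their real points are nowhere dense.

- *For each $i$, fix $i'\ne i$. Setting $z_i=0$, and all variables other than $z_i,z_{i'}$ equal to $1$, gives a polynomial in $z_{i'}$ with a simple nonzero root.* This polynomial has degree $N-1$ and positive coefficients, and its discriminant is generically nonzero.

**Step 2: a connected zero set.** Let

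$$
\mathcal H=\{z\in(\mathbb C\setminus\{0\})^D:P(z)=0,\ \nabla P(z)\ne0\}.
$$

Since $P$ is irreducible, $\mathcal H$ is a connected complex manifold and is Zariski dense in $\{P=0\}$. The set $\widetilde{\mathcal H}=\{\theta:e^{a\theta}\in\mathcal H\}$ covers $\mathcal H$, with deck group $(2\pi\mathrm i/a)\mathbb Z^D$.

Near the simple root in Step 1, the implicit function theorem expresses $z_{i'}$ as a holomorphic function of $z_i$. Moving $z_i$ around a small circle gives a loop in $\mathcal H$ with winding vector $e_i$. These vectors generate $\mathbb Z^D$, so $\widetilde{\mathcal H}$ is connected.

Suppose $\mu\in F_k$. By (9), $\widehat\alpha\,\widehat\nu=0$ on $\widetilde{\mathcal H}$. The identity theorem gives $\rho\in\{\alpha,\nu\}$ with $\widehat\rho\equiv0$ on $\widetilde{\mathcal H}$.

**Step 3: the structure of $\rho$.** Write $\rho=\sum_j\rho_j(\cdot-aj)$, with each $\rho_j$ a signed measure on $Q$. For $z=e^{a\theta}\in\mathcal H$ and every $l\in\mathbb Z^D$,

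$$
0=\widehat\rho(\theta+2\pi\mathrm i\,l/a)=\int_Qe^{2\pi\mathrm i\langle l,x\rangle/a}\,e^{\langle\theta,x\rangle}\sum_jz^j\rho_j(dx).
$$

Uniqueness of Fourier coefficients gives $\sum_jz^j\rho_j=0$. So for every Borel set $A\subset Q$, the polynomial $\sum_j\rho_j(A)z^j$ vanishes on $\mathcal H$ and is divisible by $P$. Comparing degrees, it is a constant multiple of $P$. Evaluating at $z=\mathbf 1$ shows that $\rho_j=P_j\bar\rho$, where $\bar\rho=\sum_j\rho_j$.

Thus $\rho-\rho(1)\mu$ is a convex combination of translates of $\bar\rho-\bar\rho(1)b$. This measure has mass zero, total variation at most $2k$, and support of diameter at most $a\sqrt D$. Hence

$$
\|\rho-\rho(1)\mu\|_*\le2ka\sqrt D .
$$

For large $N$, this contradicts (10). So $F_k$ is nowhere dense, and we take $\mathcal E$ to be the preimage of $\bigcup_kF_k$ under $p\mapsto\mu$. ∎

### A.7 Proof of Theorem 5

We adapt the extreme-point method used for prescribed marginals in [23]. Let $\bar g=(1,g)\in\mathbb R^{K+1}$ and

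$$
\mathcal C=\big\{r\in L^\infty(p):\ 0\le r\le M,\ \ \mathbb E[(r-1)\bar g\mid X_{-i}]=0\text{ for every }i\big\}.
$$

This set is convex and weak-* compact, and it contains $r=1$. By the Krein–Milman theorem, it has an extreme point $r$.

We claim that $r\in\{0,M\}$ almost surely. Otherwise, for some $\zeta>0$, the set $E=\{\zeta\le r\le M-\zeta,\ p>0\}$ has positive Lebesgue measure.

Fix an integer $L>(K+1)n$. By the Lebesgue density theorem, there is a half-open cube in which $E$ has relative measure greater than $1-L^{-n}$. Cut the cube into $L$ equal slabs along the first coordinate of each patch. This produces $L^n$ disjoint translates $U+d_j$ of a box $U$, indexed by $j\in\{1,\dots,L\}^n$. By a union bound, the set

$$
U_0=\{x\in U:x+d_j\in E\text{ for all }j\}
$$

has positive measure.

For $x\in U_0$, consider the following equations in the $L^n$ unknowns $\rho(x+d_j)$:

$$
\sum_{j_i=1}^L(\rho\,p\,\bar g)(x+d_j)=0\qquad\text{for every }i\text{ and every }j_{-i}.
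$$

There are $(K+1)nL^{n-1}<L^n$ scalar equations, so a nonzero solution exists. To choose one measurably, project onto the solution space the first basis vector whose projection is nonzero. Rescale the result to have maximum norm $\zeta$, and set $\rho=0$ at all other points.

Integrating the equations over patch $i$ gives $\mathbb E[\rho\bar g\mid X_{-i}]=0$. Hence $r\pm\rho\in\mathcal C$ with $\rho\ne0$, which contradicts extremality.

So $r=M\mathbf 1_A$ for some set $A$. Since $\mathbb Er=1$, we have $p(A)=1/M$ and $q=rp$. By the tower property, $\mathbb E[(r-1)\bar g\mid X_S]=0$ for every proper subset $S$ of the patches. The first coordinate says that $X_S$ has the same law under $p$ and $q$. The remaining coordinates say that $\mathbb E[g\mid X_S]$ is also the same. ∎

## B Implementation Details

The read-out (4) requires only forward passes.

```python
def score_coordinate(h, theta, tau, i, delta):
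    # h(theta, tau) returns the K-dimensional output Pred(Enc(view))
    e = torch.zeros_like(theta); e[i] = 1
    s = delta ** 0.5
    h0 = h(theta, tau)
    hp = h(theta + s * e, tau + delta * e)
    hm = h(theta - s * e, tau + delta * e)
    a, b = (hp + hm - 2 * h0) / (2 * delta), (hp - hm) / (2 * s)
    m = (-(a @ b) / (b @ b)).nan_to_num(0.0).clamp(-1, 1)
    return tau[i] * m - theta[i]   # estimate of d/dy_i log p_t(y)
```
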